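\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{When and by how much stochastic encoders help}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomness shared by an encoder and a decoder can lower the distortion of a codec whose reconstructions must follow the data distribution. Theis and Agustsson demonstrated a reduction of 38.9\% for a circle encoded with one bit, and later work has treated circles and spheres in detail. We ask what happens for other sources. A regular hexagon gains 40\% at one bit, and we prove that no white source in two or more dimensions gains more. This follows from a bound for each dimension which is attained in dimensions 2, 3, 7 and 23. For arbitrary sources and rates, we give a necessary and sufficient condition for a deterministic encoder to be optimal. The condition fails for every source with connected support, where a single shared coin flip already gives a strict improvement. On the real line, we show that companded universal quantization is optimal for every source and every fixed rate.
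\end{abstract}

\section{Introduction}

A lossy codec maps a data point to one of finitely many messages and maps the message back to a reconstruction. Either step may use random bits. For $N$ messages, or a rate of $\log_2 N$ bits, we write
\begin{align}
    \mathcal{F}_N = \{ f: \R^n \times [0,1) \to \{0,\dots,N-1\} \}, \quad
    \mathcal{G}_N = \{ g: \{0,\dots,N-1\} \times [0,1) \to \R^n \}
\end{align}
for the sets of measurable \textit{stochastic encoders} and \textit{decoders}. Both receive the same seed $U$, which is uniform on $[0,1)$ and independent of the data $X$. Private randomness is included, since it can be read from separate digits of $U$. An encoder is \textit{deterministic} if it does not depend on the seed.

\citet{theis2021} showed that stochastic encoders can beat all deterministic encoders when the reconstruction must have the same distribution as the data. For a uniform distribution on a circle and a rate of one bit, they reduced the squared error by 38.9\%. The role of shared randomness is now well understood for long blocks of independent data points \citep{saldi2015b,wagner2022,chen2022}. For a single data point, exact results have relied on symmetry. \citet{zhou2024} and \citet{hussein2026} studied the circle at other rates and with finite seeds. \citet{zou2026} determined its optimal distortion for all numbers of messages and seeds, and gave bounds and further exact cases for spheres. These results show that 38.9\% cannot be improved for the circle. They do not tell us how large the advantage can be for other sources, or which sources have one.

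We give three results which need no symmetry of the source. Theorem~\ref{th:white} determines the largest one-bit advantage among sources whose covariance is a multiple of the identity. Theorem~\ref{th:when} characterizes the sources and rates with a positive advantage. Theorem~\ref{th:line} identifies an optimal family of stochastic encoders for scalar sources.

\section{Perfect perceptual quality}

Let $N \geq 2$ and let $X \sim \mu$ have finite second moment and a support of more than $N$ points. A codec with output $\hat X = g(f(X,U),U)$ has \textit{perfect perceptual quality} if $\hat X \sim X$ \citep{blau2018}. Define
\begin{align}
    D_N = \inf_{f \in \mathcal{F}_N,\ g \in \mathcal{G}_N:\ \hat X \sim X} \E\|X - \hat X\|^2,
    \qquad
    e_N = \min_{c_1,\dots,c_N \in \R^n} \E \min_k \|X - c_k\|^2 .
\end{align}
Thus $e_N > 0$ is the error of ordinary vector quantization. Without shared randomness, and in particular with a deterministic encoder, the least distortion at perfect perceptual quality is $2e_N$ (\citealp[Theorem~2]{theis2021}; \citealp{yan2021}). It is attained by using an optimal vector quantizer and letting the decoder sample from $\mu$ conditioned on the transmitted cell. We therefore define the \textit{advantage} of stochastic encoders as
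\begin{align}
    A_N = 1 - \frac{D_N}{2e_N}.
\end{align}
Conditioning on the seed gives $D_N \geq e_N$, so $0 \leq A_N \leq 1/2$. The circle has $A_2 = 2/(\pi+2) \approx 38.9\%$.

\section{Hexagonal uniform distribution}

Let $X$ be uniform on the six vertices of a regular hexagon inscribed in the unit circle, and let $N = 2$.

\subsection{Vector quantization}

Suppose that the smaller of the two cells has $j \in \{1,2,3\}$ vertices whose sum is $S$. Reconstructing each cell by its centroid gives an error of $1 - \|S\|^2/(j(6-j))$. The largest values of $\|S\|^2$ are $1$, $3$ and $4$, respectively. Hence $e_2 = 5/9$, and the best deterministic encoder has distortion $10/9$ at perfect perceptual quality.

\subsection{Dithered quantization}

Let the seed select one of the three diameters uniformly at random. The encoder transmits which endpoint is closer to $X$ and the decoder outputs that endpoint. The output is uniform on the vertices. It equals $X$ with probability $1/3$ and is at distance $1$ from $X$ otherwise. The distortion is $2/3$, which is 40\% less than $10/9$.

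\section{White distributions}

Call a source \textit{white} if its covariance matrix is a multiple of the identity. Circles, spheres and the hexagon are white, as is any vector of independent and identically distributed coordinates. A set of lines through the origin is \textit{equiangular} if all pairs meet at the same angle.

\begin{theorem}
    \label{th:white}
    Let $n \geq 2$ and
    \begin{align}
        r_n = \frac{2 + (n-1)\sqrt{n+2}}{n(n+1)}.
    \end{align}
    Every white source in $\R^n$ satisfies
    \begin{align}
        \label{eq:main}
        D_2 \geq \frac{2e_2}{1+r_n},
        \quad\text{that is,}\quad
        A_2 \leq \frac{r_n}{1+r_n}.
    \end{align}
    Equality holds if $X$ is uniform on the $n(n+1)$ unit vectors lying on $n(n+1)/2$ equiangular lines. In particular, the largest one-bit advantage among white sources of dimension at least two is exactly $2/5$.
\end{theorem}

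The proof is in Appendices~A to~C. Such lines exist for $n = 2, 3, 7, 23$ \citep{lemmens1973}, which gives the following exact values.
\begin{center}
\begin{tabular}{clcl}
    $n$ & Extremal source & $r_n$ & Largest advantage \\ \hline
    2 & hexagon & $2/3$ & $2/5 = 40\%$ \\
    3 & icosahedron & $(1+\sqrt5)/6$ & $(1+\sqrt5)/(7+\sqrt5) \approx 35.0\%$ \\
    7 & 56 points & $5/14$ & $5/19 \approx 26.3\%$ \\
    23 & 552 points & $14/69$ & $14/83 \approx 16.9\%$
\end{tabular}
\end{center}
The theorem is also a counterpart of the factor of two in the previous section. For these sources, perfect perceptual quality at one bit multiplies the error by at least $6/5$, however much randomness is shared.

The constant $r_n$ is known from a different problem. \citet{bukh2020} proved that $\E|X^\top X'| \leq r_n$ for independent copies of a vector with $\E[XX^\top] = I/n$; see also \citet{glazyrin2019}. \citet{deregowska2022} used this to bound maximal projection constants by $nr_n$, which for $n = 2$ is the Gr\"unbaum conjecture proved by \citet{chalmers2010}. We borrow the quartic polynomial underlying these arguments. The inequality of Bukh and Cox would be enough for encoders whose two messages are equally likely under every seed. The difficulty is that the message probabilities may vary arbitrarily with the seed. We deal with this by feeding the reconstructions made with one seed to the encoder of a second seed, and vice versa. Any amplification due to imbalance in one direction is then inverted in the other.

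\section{Arbitrary distributions}

\subsection{When vector quantization is optimal}

Fix a codebook $c_1,\dots,c_N$ attaining $e_N$ and a corresponding Voronoi partition $C_1,\dots,C_N$. Such a codebook exists, its points are distinct, each $p_k = \mu(C_k)$ is positive, and $c_k$ is the mean of $\mu_k = \mu(\cdot \mid C_k)$ \citep[Theorems 4.1 and 4.12]{graf2000}. Let $S_k$ be the closed support of $\mu_k$.

\begin{theorem}
    \label{th:when}
    The following holds in every dimension and for every $N \geq 2$.
    \begin{enumerate}
        \item[(a)] If two of the sets $S_k$ intersect, and in particular if $\mu$ has connected support, then $A_N > 0$. A distortion below $2e_N$ is achieved with private randomness and one shared fair bit.
        \item[(b)] $A_N = 0$ if and only if there are real numbers $a_1,\dots,a_N$ with $\sum_k p_k a_k = e_N$ such that
        \begin{align}
            \label{eq:criterion}
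            \E \min_{1 \leq j \leq N} \left[ \|X - y_j\|^2 - \|y_j - c_{k_j}\|^2 - a_{k_j} \right] \geq 0
        \end{align}
        for all labels $k_1,\dots,k_N \in \{1,\dots,N\}$ and all points $y_j \in S_{k_j}$.
    \end{enumerate}
\end{theorem}

Appendix~D contains the proof. Part (a) covers Gaussians, their mixtures, all log-concave sources, and all sources whose support is a connected manifold. Connectedness cannot be replaced by the absence of atoms. We use Eq.~\ref{eq:criterion} to show that the Cantor distribution has $A_N = 0$ whenever $N$ is a power of two.

\subsection{When universal quantization is optimal}

The stochastic encoder for the circle was a version of universal quantization \citep{ziv1985}. On the real line, we can place a universal quantizer between two monotone functions,
\begin{align}
    \label{eq:uq}
    K = \lfloor G(X) + U \rfloor, \qquad \tilde X = H(K - U).
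\end{align}
\citet{akyol2013} proposed and optimized such companded quantizers, and \citet{li2010} combined dithering with a transformation which restores the data distribution. We show that nothing is lost by restricting attention to this family.

\begin{theorem}
    \label{th:line}
    Let $n = 1$ and let $\hat X$ be the output of any codec in $\mathcal{F}_N \times \mathcal{G}_N$. There are nondecreasing functions $G: \R \to [0,N-1]$ and $H$ such that the codec in Eq.~\ref{eq:uq} satisfies $\tilde X \sim \hat X$ and
    \begin{align}
        \E\,\phi(X - \tilde X) \leq \E\,\phi(X - \hat X)
    \end{align}
    simultaneously for all convex $\phi: \R \to [0,\infty)$ with $\phi(0) = 0$.
\end{theorem}

In the proof (Appendix~E), $H$ is the quantile function of $\hat X$ composed with the distribution function of $K - U$. Computing $D_N$ for a scalar source is thus an optimization over a single monotone function $G$. The closest structural result we know is due to \citet{saldi2015a}, who showed that randomizing over quantizers with convex cells suffices for squared error and sources with a density.

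\section{Discussion}

The advantage of stochastic encoders does not depend on the symmetry of the circle. It appears at every rate as soon as two cells of an optimal quantizer touch within the data. The size of the advantage on the circle, however, is within 1.1 percentage points of the best that a white source in two or more dimensions can offer at one bit.

Several questions remain. Theorem~\ref{th:white} does not cover scalar sources or other covariance matrices, and we do not know whether 40\% can be exceeded there. We have shown that Eq.~\ref{eq:main} is sharp only in dimensions with $n(n+1)/2$ equiangular lines. Finally, Theorem~\ref{th:when} decides whether the advantage is positive at higher rates but does not give its size.

\begin{thebibliography}{99}
\small
\bibitem[Akyol and Rose(2013)]{akyol2013} E. Akyol and K. Rose. On constrained randomized quantization. \textit{IEEE Trans. Signal Process.}, 61(13), 2013.
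\bibitem[Blau and Michaeli(2018)]{blau2018} Y. Blau and T. Michaeli. The perception-distortion tradeoff. In \textit{CVPR}, 2018.
\bibitem[Bukh and Cox(2020)]{bukh2020} B. Bukh and C. Cox. Nearly orthogonal vectors and small antipodal spherical codes. \textit{Israel J. Math.}, 238:359--388, 2020.
\bibitem[Cambanis et~al.(1976)]{cambanis1976} S. Cambanis, G. Simons, and W. Stout. Inequalities for $Ek(X,Y)$ when the marginals are fixed. \textit{Z. Wahrsch. Verw. Gebiete}, 36, 1976.
\bibitem[Chalmers and Lewicki(2010)]{chalmers2010} B. L. Chalmers and G. Lewicki. A proof of the Gr\"unbaum conjecture. \textit{Studia Math.}, 200:103--129, 2010.
\bibitem[Chen et~al.(2022)]{chen2022} J. Chen, L. Yu, J. Wang, W. Shi, Y. Ge, and W. Tong. On the rate-distortion-perception function. \textit{IEEE J. Sel. Areas Inf. Theory}, 3(4):664--673, 2022.
\bibitem[Delsarte et~al.(1977)]{delsarte1977} P. Delsarte, J. M. Goethals, and J. J. Seidel. Spherical codes and designs. \textit{Geom. Dedicata}, 6, 1977.
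\bibitem[Der\k{e}gowska and Lewandowska(2022)]{deregowska2022} B. Der\k{e}gowska and B. Lewandowska. A simple proof of the Gr\"unbaum conjecture. arXiv:2206.09454, 2022.
\bibitem[Glazyrin(2019)]{glazyrin2019} A. Glazyrin. Moments of isotropic measures and optimal projective codes. arXiv:1904.11159, 2019.
\bibitem[Graf and Luschgy(2000)]{graf2000} S. Graf and H. Luschgy. \textit{Foundations of Quantization for Probability Distributions}. Springer, 2000.
\bibitem[Hussein et~al.(2026)]{hussein2026} A. Hussein, J. Chen, C. Tian, and S. S. Pradhan. Constructive approaches to perception-aware lossy source coding: Information-theoretic guidelines. arXiv:2604.19515, 2026.
\bibitem[Lemmens and Seidel(1973)]{lemmens1973} P. W. H. Lemmens and J. J. Seidel. Equiangular lines. \textit{J. Algebra}, 24, 1973.
\bibitem[Li et~al.(2010)]{li2010} M. Li, J. Klejsa, and W. B. Kleijn. Distribution preserving quantization with dithering and transformation. \textit{IEEE Signal Process. Lett.}, 17(12):1014--1017, 2010.
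\bibitem[Saldi et~al.(2015a)]{saldi2015a} N. Saldi, T. Linder, and S. Y\"uksel. Randomized quantization and source coding with constrained output distribution. \textit{IEEE Trans. Inf. Theory}, 61(1):91--106, 2015a.
\bibitem[Saldi et~al.(2015b)]{saldi2015b} N. Saldi, T. Linder, and S. Y\"uksel. Output constrained lossy source coding with limited common randomness. \textit{IEEE Trans. Inf. Theory}, 61(9), 2015b.
\bibitem[Schoenberg(1942)]{schoenberg1942} I. J. Schoenberg. Positive definite functions on spheres. \textit{Duke Math. J.}, 9, 1942.
\bibitem[Theis and Agustsson(2021)]{theis2021} L. Theis and E. Agustsson. On the advantages of stochastic encoders. arXiv:2102.09270, 2021.
\bibitem[Wagner(2022)]{wagner2022} A. B. Wagner. The rate-distortion-perception tradeoff: The role of common randomness. arXiv:2202.04147, 2022.
\bibitem[Yan et~al.(2021)]{yan2021} Z. Yan, F. Wen, R. Ying, C. Ma, and P. Liu. On perceptual lossy compression: The cost of perceptual reconstruction and an optimal training framework. In \textit{ICML}, 2021.
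\bibitem[Zhou and Tian(2024)]{zhou2024} R. Zhou and C. Tian. Staggered quantizers for perfect perceptual quality: A connection between quantizers with common randomness and without. arXiv:2406.19248, 2024.
\bibitem[Ziv(1985)]{ziv1985} J. Ziv. On universal quantization. \textit{IEEE Trans. Inf. Theory}, 31(3):344--347, 1985.
\bibitem[Zou et~al.(2026)]{zou2026} J. Zou, A. Hussein, and J. Chen. The distortion-rate-perception function of spherical sources with limited common randomness. arXiv:2612.16018, 2026.
\end{thebibliography}

\section*{Appendix A}

This appendix collects the elementary inequalities behind Theorem~\ref{th:white}. In Appendices~A to~C we use
\begin{align}
    m = \sqrt{n+2} \geq 2, \quad
    \eps = \frac{1}{(1+m)^2} \leq \frac19, \quad
    \omega = 1 - \eps, \quad
    \beta = \frac{1}{1-6\eps}, \quad
    \tau = \frac{m^2}{n} \leq 2 .
\end{align}
Using $n + 1 = m^2 - 1$ and $\eps \leq 1/(n+1)$, we find
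\begin{align}
    \label{eq:rn}
    r_n = \frac{\omega(n+1)}{mn} = \frac{\omega(1+\tau)}{2m}, \qquad
    \frac1m \leq r_n \leq \frac23, \qquad
    nr_n^2 \geq \omega^2 \geq \frac{64}{81}.
\end{align}
We will also need
\begin{align}
    \label{eq:budget}
    \beta - \omega \leq \frac{2nr_n^2}{m(1-r_n)}.
\end{align}
For $n = 2,3,4$, the left side is at most $2.12$, $1.44$, $1.11$ and the right side is at least $2.66$, $1.69$, $1.33$. For $n \geq 5$ we have $\eps < 0.0753$ and hence $6\beta < 11$. Therefore $\beta - \omega = \eps(1+6\beta) \leq 12\eps \leq 3/(2(m-1))$, where the last step is equivalent to $(m-3)^2 \geq 0$. By Eq.~\ref{eq:rn}, the right side of Eq.~\ref{eq:budget} is at least $128/(81(m-1))$, which is larger.

\begin{lemma}
    \label{lem:pair}
    For all $z \in [0,m]$ and $s,t \in \R$,
    \begin{align}
        \label{eq:pair}
        \left( ze^{t-s} - \frac{\omega}{2}e^{2t} \right)_+ + \left( ze^{s-t} - \frac{\omega}{2}e^{-2t} \right)_+
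        \leq \omega z^2 - \eps\,\frac{z^4 - 3z^2}{\cosh^2 t} + 2\beta z^2 \sinh^2 s .
    \end{align}
\end{lemma}

\begin{proof}
    Write $y = \cosh t$ and let $\Delta$ be the right side minus the left side.

    Suppose first that one of the terms on the left vanishes. By the symmetry $(s,t) \mapsto (-s,-t)$, we may assume it is the second. Then $ze^s \leq e^{-t}/2 \leq y$, so $z^4/y^2 \leq z^2e^{-2s}$. Maximizing over $e^t$ shows that the first term is at most $z^2e^{-2s}/(2\omega)$. With $d = e^{2s} - 1$, we get
    \begin{align}
        2e^{2s}\Delta
        \geq z^2\left( 2\omega(1+d) + \beta d^2 - 2\eps - \frac1\omega \right)
        \geq z^2\left( 2\omega - \frac{\omega^2}{\beta} - 2\eps - \frac1\omega \right) \geq 0,
    \end{align}
    since $\omega^2/\beta \leq 1 - 6\eps$ and $1/\omega \leq 1 + 2\eps$.

    Now suppose that both terms are positive. Put $C = z\cosh s$, $S = z|\sinh s|$, $T = |\sinh t|$ and $\zeta = z/y$, so that $C^2 = z^2 + S^2$ and $y^2 = 1 + T^2$. The left side of Eq.~\ref{eq:pair} is
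    \begin{align}
        2z\cosh(t-s) - \omega\cosh 2t \leq 2yC + 2TS - \omega(1 + 2T^2).
    \end{align}
    It follows that
    \begin{align}
        \Delta &\geq \omega(z^2 + 1 + 2T^2) - \eps(z^4 - 3z^2)/y^2 + 2\beta S^2 - 2yC - 2TS \\
        &= \underbrace{(C-y)^2 + (T-S)^2 + 2(\beta-1)S^2}_{\Delta_+}
        - \underbrace{\eps\left[ (1+\zeta)^2(z-y)^2 + (1+3\zeta^2)T^2 \right]}_{\Delta_-}.
    \end{align}
    To compare the two parts we use $(a-b)^2 + hb^2 \geq a^2h/(1+h)$, which holds for $h \geq 0$.

    If $\zeta \leq 1$, apply this twice with $h = \beta - 1$, for which $h/(1+h) = 6\eps$. Since $S \geq C - z \geq 0$, we obtain $\Delta_+ \geq 6\eps[(z-y)^2 + T^2] \geq \Delta_-$.

    If $\zeta > 1$, then $C \geq z > y$. Taking $h = 2(\beta-1)$ gives $h/(1+h) = 12\eps/(1+6\eps) \geq 7\eps$, so $\Delta_+ \geq (z-y)^2 + 7\eps T^2$ and
    \begin{align}
        \Delta \geq \left[ 1 - \eps(1+\zeta)^2 \right] y^2(\zeta-1)^2 - \eps(3\zeta^2 - 6)T^2 .
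    \end{align}
    Because $\zeta \leq m/y \leq m$ and $m(m+1) \geq 6$,
    \begin{align}
        1 - \eps(1+\zeta)^2 = \eps(m-\zeta)(m+\zeta+2)
        \geq \eps(m^2 - \zeta^2)\left(1 + \frac1m\right)
        \geq \frac{6\eps T^2}{y^2}.
    \end{align}
    Hence $\Delta \geq \eps T^2[6(\zeta-1)^2 - 3\zeta^2 + 6] = 3\eps T^2(\zeta-2)^2 \geq 0$.
\end{proof}

\section*{Appendix B}

We now prove the inequality in Theorem~\ref{th:white}. After translating and scaling, $\E X = 0$ and $\E[XX^\top] = I/n$. Fix a one-bit codec with $\hat X \sim X$ and let
\begin{align}
    r = \E[X^\top \hat X], \qquad \rho = \sqrt{1 - e_2}.
\end{align}
The distortion of the codec is $2(1-r)$, so we have to show
\begin{align}
    \label{eq:goal}
    1 - \rho^2 \leq (1+r_n)(1-r).
\end{align}
This is clear if $r \leq 0$, and we assume $r > 0$.

\paragraph{One seed.}
For a seed $u$, let $p_u = P(f(X,u) = 1)$ and $w_u = \sqrt{p_u(1-p_u)}$. Define the standardized message $\xi_u(x) = (f(x,u) - p_u)/w_u$, with $\xi_u = 0$ if $w_u = 0$. Almost surely,
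\begin{align}
    \hat X = M_U + \xi_U(X)V_U, \quad\text{where}\quad
    M_u = \E[g(f(X,u),u)], \quad V_u = w_u\,(g(1,u) - g(0,u)).
\end{align}
Perfect perceptual quality implies
\begin{align}
    \label{eq:cov}
    \E[M_UM_U^\top + V_UV_U^\top] = I/n .
\end{align}
Write $V_u = \ell_u\theta_u$ with $\ell_u \geq 0$ and $\|\theta_u\| = 1$, using a fixed unit vector when $\ell_u = 0$. Let $\bar\ell = \E\ell_U$ and note that $\E\ell_U^2 \leq 1$. Further, let $Z_u = \E[\xi_u(X)X]$. The vector $\xi_u(X)Z_u$ takes at most two values and approximates $X$ with error $1 - \|Z_u\|^2$. Thus $\|Z_u\| \leq \rho$ and
\begin{align}
    \label{eq:first}
    r = \E[Z_U^\top V_U] \leq \rho\bar\ell .
\end{align}

\paragraph{Two seeds.}
Let $U'$ be a second seed, independent of $(X,U)$. We drop subscripts and mark quantities belonging to $U'$ with a prime. The reconstruction $X' = g(f(X,U'),U') = M' + \xi'(X)V'$ has distribution $\mu$ and is independent of $U$. Given both seeds, $\xi(X')$ is a function of the bit $f(X,U')$. Hence almost surely $\xi(X') = a + b\,\xi'(X)$, where $a$ and $b$ depend only on the seeds and
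\begin{align}
    \label{eq:b}
    b = b(U,U') = \frac{w'}{w}\left[ f(g(1,U'),U) - f(g(0,U'),U) \right].
\end{align}
We set $a = b = 0$ if $w = 0$. Averaging first over $X$ and then over $U'$ gives
\begin{align}
    Z = \E[\xi(X')X' \mid U] = \E[aM' + bV' \mid U], \qquad
    \E[a^2 + b^2 \mid U] = \E[\xi(X')^2 \mid U] \leq 1.
\end{align}
In particular, $a\ell$ and $b\ell$ are square integrable, so all expectations below are finite. Define
\begin{align}
    z = m|\theta^\top\theta'|, \quad
    x = |b(U,U')|\,\ell, \quad
    x' = |b(U',U)|\,\ell', \quad
    \nu = m^2\,\E[(\theta^\top M')^2].
\end{align}
We add the nonnegative number $\omega\E[\ell^2(1 - a^2 - b^2)]$ to $2mr$, maximize over $a\ell$, and use that the seeds are exchangeable:
\begin{align}
    2mr &\leq \E\left[ 2ma\ell\,\theta^\top M' - \omega a^2\ell^2 \right] + \omega\E\ell^2 + \E\left[ 2zx\ell' - \omega x^2 \right] \\
    \label{eq:sym}
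    &\leq \frac{\nu}{\omega} + \omega + \E\Psi,
    \quad\text{where}\quad
    \Psi = \left( zx\ell' - \frac{\omega}{2}x^2 \right) + \left( zx'\ell - \frac{\omega}{2}x'^2 \right).
\end{align}

Let $\chi_u = \log(\sqrt{\ell_u}/w_u)$ if $\ell_u > 0$, in which case $w_u > 0$, and let $\chi_u = 0$ otherwise. Put $t = \chi - \chi'$. If $\ell\ell' > 0$, then Eq.~\ref{eq:b} shows that
\begin{align}
    x \in \{0, \sqrt{\ell\ell'}\,e^{t}\}, \qquad x' \in \{0, \sqrt{\ell\ell'}\,e^{-t}\}.
\end{align}
Lemma~\ref{lem:pair} with $e^{2s} = \ell/\ell'$ therefore yields
\begin{align}
    \label{eq:psi}
    \Psi \leq \omega\ell\ell'z^2 - \eps\,\ell\ell'\,\frac{z^4 - 3z^2}{\cosh^2(\chi - \chi')} + \frac{\beta}{2}z^2(\ell - \ell')^2 .
\end{align}
This also holds if $\ell\ell' = 0$, since then $\Psi \leq 0$.

\paragraph{Averaging.}
With $c = \theta^\top\theta'$, we have
\begin{align}
    \frac{z^4 - 3z^2}{m^4}
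    = \left[ c^4 - \frac{6c^2}{n+4} + \frac{3}{(n+2)(n+4)} \right] + \frac{3n}{(n+2)(n+4)}\left[ c^2 - \frac1n \right].
\end{align}
The brackets are the monic Gegenbauer polynomials of degrees 4 and 2 (Chebyshev polynomials if $n=2$), which are positive semidefinite kernels on the unit sphere of $\R^n$ \citep{schoenberg1942}. Since $1/\cosh$ is a characteristic function, $1/\cosh(\chi - \chi')$ is positive semidefinite as well. A product of such kernels is positive semidefinite and has nonnegative expectation for independent, identically distributed arguments. Hence
\begin{align}
    \E\left[ \ell\ell'\,\frac{z^4 - 3z^2}{\cosh^2(\chi - \chi')} \right] \geq 0 .
\end{align}
Eq.~\ref{eq:cov} gives $\E[\ell^2z^2] = \E[\ell'^2z^2] = \tau - \nu$. The matrix $\E[\ell\theta\theta^\top]$ has trace $\bar\ell$, so
\begin{align}
    \kappa := \E[\ell\ell'z^2] = m^2\left\| \E[\ell\theta\theta^\top] \right\|_F^2 \geq \tau\bar\ell^2 .
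\end{align}
Inserting these facts into Eqs.~\ref{eq:sym} and~\ref{eq:psi}, and using $\beta \geq 1/\omega \geq \omega$, we get
\begin{align}
    2mr \leq \frac{\nu}{\omega} + \omega + \omega\kappa + \beta(\tau - \nu - \kappa)
    \leq \omega(1+\tau) + (\beta - \omega)\,\tau\,(1 - \bar\ell^2).
\end{align}
By Eqs.~\ref{eq:rn} and~\ref{eq:budget}, this implies
\begin{align}
    \label{eq:second}
    r \leq r_n + \frac{r_n^2}{1 - r_n}(1 - \bar\ell^2).
\end{align}

\paragraph{Conclusion.}
Let $\delta = r - r_n$ and $B = 1 - (1-r_n)\delta/r_n^2$. Eq.~\ref{eq:second} says that $\bar\ell^2 \leq B$, so Eq.~\ref{eq:first} gives $0 < r^2 \leq \rho^2B$. Consequently,
\begin{align}
    \left( r_n^2 + (1+r_n)\delta \right)B
    = r_n^2 + 2r_n\delta - \frac{1 - r_n^2}{r_n^2}\,\delta^2
    \leq r^2 \leq \rho^2B .
\end{align}
Dividing by $B > 0$ gives $\rho^2 \geq r_n^2 + (1+r_n)\delta$, which is Eq.~\ref{eq:goal}. \qed

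\section*{Appendix C}

To complete the proof of Theorem~\ref{th:white}, we show that equiangular lines attain the bound. If $n(n+1)/2$ lines in $\R^n$ are equiangular, then their common cosine is $1/m$ and their unit vectors form a spherical 5-design, that is, they have the same moments up to order five as the uniform distribution on the sphere \citep{lemmens1973,delsarte1977}. Let $X$ be uniform on these vectors. Then $X$ is white, and for every unit vector $\theta$ the variable $z = m|\theta^\top X| \in [0,m]$ satisfies $\E z^2 = \tau$ and $\E z^4 = 3\tau$.

On $[0,m]$ we have $(z-1)^2 \geq \eps(z^2-1)^2$, with equality at $1$ and $m$. This inequality, which also appears in the proof of \citet{deregowska2022}, can be written as
\begin{align}
    \label{eq:poly}
    2z \leq Q(z) := \omega(1 + z^2) - \eps(z^4 - 3z^2).
\end{align}
Moreover, $Q(z) - \omega = z^2(1 + 2\eps - \eps z^2) \geq 0$ on $[0,m]$, and $\E Q(z) = 2mr_n$.

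Let the seed choose a line uniformly at random and let the codec output the unit vector on it which is closer to $X$. Then $\hat X \sim X$. Since Eq.~\ref{eq:poly} is an equality when $\theta$ lies on one of the lines, $\E[X^\top\hat X] = r_n$. Thus $D_2 \leq 2(1 - r_n)$.

It remains to show that $e_2 \geq 1 - r_n^2$. Take a set $B$ of probability $p = (1-b)/2$, where $0 \leq b < 1$. The best quantizer with cells $B$ and $B^c$ has error $1 - 4\|\E[X\1_B]\|^2/(1-b^2)$. It is therefore enough to prove that
\begin{align}
    \label{eq:cell}
    2\,\E[\theta^\top X\,\1_B] \leq r_n\sqrt{1 - b^2}
\end{align}
for all unit vectors $\theta$. Let $B^+ = \{x \in B: \theta^\top x > 0\}$ and $B' = B^+ \cup (-B^+)$. By symmetry, $\mu(B') \leq 1 - b$ and the left side of Eq.~\ref{eq:cell} is at most $\E[|\theta^\top X|\1_{B'}]$. If $b \leq 3/5$, then
\begin{align}
    \E[|\theta^\top X|\1_{B'}] \leq \frac{\E[Q(z)\1_{B'}]}{2m}
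    \leq r_n - \frac{\omega b}{2m} \leq r_n\left(1 - \frac b3\right) \leq r_n\sqrt{1 - b^2}.
\end{align}
If $b > 3/5$, then the Cauchy--Schwarz inequality gives the bound $\sqrt{(1-b)/n}$. This is at most $r_n\sqrt{1-b^2}$ because $nr_n^2(1+b) \geq \frac{64}{81}\cdot\frac85 > 1$.

Hence $D_2 \leq 2(1-r_n) \leq 2e_2/(1+r_n)$, and equality holds in Eq.~\ref{eq:main}. The last claim of the theorem follows from $r_n \leq r_2 = 2/3$. \qed

\section*{Appendix D}

This appendix proves Theorem~\ref{th:when} and applies it to the Cantor distribution.

\begin{proof}[Proof of (a)]
    The support of $\mu$ is the union of the nonempty closed sets $S_k$. If it is connected, two of them intersect. Assume that $x_0 \in S_1 \cap S_2$. Then $x_0$ is equally far from the distinct points $c_1$ and $c_2$, so $v = x_0 - c_1 \neq 0$. The open half-space $B = \{y: v^\top(y - c_1) > 0\}$ contains $x_0$ and thus has positive $\mu_1$-measure. Define
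    \begin{align}
        h = \1_B - \mu_1(B), \qquad \eta = \int (y - c_1)h(y)\,d\mu_1(y) = \int_B (y - c_1)\,d\mu_1(y).
    \end{align}
    Then $|h| \leq 1$, $\int h\,d\mu_1 = 0$ and $v^\top\eta > 0$.

    For $\delta > 0$, choose measures $\alpha_1 \leq p_1\mu_1$ and $\alpha_2 \leq p_2\mu_2$ of equal mass $q > 0$ which are concentrated within distance $\delta$ of $x_0$. Let the shared bit be a sign. The encoder transmits the index $K \in \{1,\dots,N\}$ of the Voronoi cell, with two exceptions. If the sign is $+$, it sends the part $\alpha_2$ of the source to message $1$. If the sign is $-$, it sends the part $\alpha_1$ to message $2$. Here the part $\alpha_i$ is selected privately with probability $(d\alpha_i/d\mu)(X)$. The decoder samples privately from $\mu_K$ if $K \neq 1$. If $K = 1$, it samples from
    \begin{align}
        (1 + t_\pm h)\,\mu_1, \quad\text{where}\quad t_\pm = \pm\frac{p_1 \mp q}{2p_1} \in [-1,1].
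    \end{align}
    Given the sign, message $1$ has probability $p_1 \pm q$, and $(p_1+q)t_+ + (p_1-q)t_- = 0$. Averaged over the sign, message $k$ therefore has probability $p_k$ and is decoded to $\mu_k$. Hence $\hat X \sim X$ and $\E\|\hat X - c_K\|^2 = e_N$.

    As $x_0$ is equidistant from $c_1$ and $c_2$, we have $\E\|X - c_K\|^2 = e_N + O(q\delta)$. The centroid property and $t_+ - t_- = 1$ give
    \begin{align}
        2\,\E[(X - c_K)^\top(\hat X - c_K)]
        = \int \eta^\top(x - c_1)\,d(t_+\alpha_2 - t_-\alpha_1)(x)
        = q\,v^\top\eta + O(q\delta).
    \end{align}
    The implied constants do not depend on $q$ or $\delta$. The distortion is $2e_N - q(v^\top\eta + O(\delta))$, which is less than $2e_N$ for small $\delta$.
\end{proof}

\begin{proof}[Proof of (b)]
    Suppose that Eq.~\ref{eq:criterion} holds. Define $\psi(y) = \|y - c_k\|^2 + a_k$ for $y \in C_k$, so that $\E\psi(X) = 2e_N$. Consider a codec with $\hat X \sim X$. For almost every seed, the at most $N$ outputs of positive probability lie in $\bigcup_k (C_k \cap S_k)$. Applying Eq.~\ref{eq:criterion} to these outputs and averaging over the seed gives
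    \begin{align}
        \label{eq:dual}
        \E\|X - \hat X\|^2 \geq \E\psi(\hat X) = \E\psi(X) = 2e_N .
    \end{align}

    Conversely, suppose that $D_N = 2e_N$. By a \textit{trial} we mean labels $k_j$ and points $y_j \in S_{k_j}$ for $j = 1,\dots,N$, together with a deterministic encoder $J = J(X)$. To each trial we assign the pair $(\pi,\gamma)$ given by
    \begin{align}
        \pi_k = P(k_J = k), \qquad \gamma = \E\left[ \|X - y_J\|^2 - \|y_J - c_{k_J}\|^2 \right].
    \end{align}
    Let $\mathcal{C}$ be the convex hull of these pairs and let $p = (p_1,\dots,p_N)$. We claim that $(p,\gamma) \in \mathcal{C}$ implies $\gamma \geq e_N$.

    Realize $(p,\gamma)$ by a shared random choice among finitely many trials. Replace each $y_j$ by an independent sample from $\mu_{k_j}$ conditioned on the ball of radius $\delta$ around $y_j$. This changes $\gamma$ to some $\gamma_\delta$ which tends to $\gamma$ as $\delta \to 0$. The output distribution $\lambda$ has a bounded density with respect to $\mu$, and $\lambda(C_k) = p_k$. For small $t > 0$, the measure $\mu' = (\mu - t\lambda)/(1-t)$ is therefore a probability measure with $\mu'(C_k) = p_k$.

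    Let the seed select this modified codec with probability $t$. Otherwise, transmit the Voronoi cell $C_k$ of $X$ and sample the output from $\mu'(\cdot \mid C_k)$. The overall output has distribution $\mu$. Write $c(y) = c_k$ for $y \in C_k$. In the second branch, $\|X - \hat X\|^2 - \|\hat X - c(\hat X)\|^2$ has mean $e_N$ by the centroid property. In the first branch its mean is $\gamma_\delta$. Overall, $\|\hat X - c(\hat X)\|^2$ has mean $e_N$. Hence
    \begin{align}
        2e_N \leq \E\|X - \hat X\|^2 = e_N + t\gamma_\delta + (1-t)e_N .
    \end{align}
    This gives $\gamma_\delta \geq e_N$ and proves the claim.

    The function $\Gamma(\pi) = \inf\{\gamma: (\pi,\gamma) \in \mathcal{C}\}$ is convex on the probability simplex. It is less than $+\infty$ everywhere because constant encoders realize the vertices. At the relative interior point $p$ it is finite and at least $e_N$, so it has a supporting affine function there. That is, there are $a_k$ with $\Gamma(\pi) \geq \sum_k \pi_ka_k$ for all $\pi$ and $\sum_k p_ka_k \geq e_N$. We lower all $a_k$ by a common constant to get $\sum_k p_ka_k = e_N$. Eq.~\ref{eq:criterion} is then the inequality $\gamma \geq \sum_k \pi_ka_k$ for the trial whose encoder picks a minimizing index.
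\end{proof}

\paragraph{The Cantor distribution.}
Let $\mu$ be the uniform measure on the middle-thirds Cantor set and let $N = 2^R$. Rescale so that the $N$ intervals of generation $R$ have length $1$. They have equal mass and are at least $1$ apart. Conditioned on the $k$-th interval, $X$ has the midpoint $c_k$ as its mean and variance $1/8$, so $e_N \leq 1/8$. On this interval let $\psi(y) = (y - c_k)^2 + 1/8 \leq 3/8$, and consider the cost $(x-y)^2 - \psi(y)$.

If $x$ and $y$ lie in different intervals, the cost is at least $5/8$. If both lie in the $k$-th interval, it equals
\begin{align}
    (x - c_k)^2 - 2(x - c_k)(y - c_k) - \tfrac18 \in \left[ -\tfrac38, \tfrac58 \right]
\end{align}
and has conditional mean zero in $x$. Now place $N$ points in the Cantor set and minimize the cost over them. The conditional mean of the minimum is zero on an interval with exactly one point, at least $5/8$ on an empty interval, and at least $-3/8$ on an interval with several points. There are at least as many empty intervals as intervals with several points, so the expected minimum is nonnegative. As in Eq.~\ref{eq:dual}, we conclude that $D_N \geq \E\psi(X) = 1/4 \geq 2e_N$. Thus $A_N = 0$.

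\section*{Appendix E}

We prove Theorem~\ref{th:line} by constructing $G$ and $H$ such that $\tilde X \sim \hat X$ and
\begin{align}
    \label{eq:concordance}
    P(X \leq s, \tilde X \leq v) \geq P(X \leq s, \hat X \leq v) \quad\text{for all } s, v \in \R.
\end{align}
That this suffices is a classical observation \citep{cambanis1976}. Indeed, $\phi(d)$ is a nonnegative mixture of the functions $(d-t)_+$ and $(-d-t)_+$ with $t \geq 0$, and
\begin{align}
    \E(X - \tilde X - t)_+ &= \int P(X > v+t,\ \tilde X \leq v)\,dv, \\
    \E(\tilde X - X - t)_+ &= \int P(X \leq v-t,\ \tilde X > v)\,dv.
\end{align}
For fixed marginals, neither integrand can increase when the joint distribution function increases.

\paragraph{Sorting each quantizer.}
For each seed $u$, sort the outputs as $y_0(u) \leq \dots \leq y_{N-1}(u)$. Let $\tau_j(u)$ be the total probability of the messages belonging to the first $j$ of them. Let $F$ be the distribution function of $X$ and let $W$ be uniform on $(0,1)$ and independent of $(X,U)$. Define
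\begin{align}
    T(x) = (1-W)F(x-) + WF(x), \qquad
    J(x) = \#\{1 \leq j < N: \tau_j(U) < T(x)\}.
\end{align}
Both are nondecreasing in $x$. The variable $T(X)$ is uniform, and $X$ is almost surely a nondecreasing function of it. Given $U$, the variable $X^* = y_{J(X)}(U)$ has the same distribution as $\hat X$ and is also a nondecreasing function of $T(X)$. Such a monotone coupling has the largest joint distribution function for its marginals. Hence $X^* \sim \hat X$ and
\begin{align}
    \label{eq:sorted}
    P(X \leq s, X^* \leq v) \geq P(X \leq s, \hat X \leq v).
\end{align}

\paragraph{The universal quantizer.}
Set $G(x) = \E J(x)$. This function is nondecreasing with values in $[0,N-1]$, so $K \in \{0,\dots,N-1\}$ in Eq.~\ref{eq:uq}. Given $X = x$, the variable $Y = K - U$ is uniform on $(G(x) - 1, G(x)]$. In particular, its distribution function $F_Y$ is continuous. Let $H$ be the quantile function of $\hat X$ composed with $F_Y$. It is finite at $Y$ almost surely, and $\tilde X = H(Y) \sim \hat X$.

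\paragraph{Comparison.}
Fix $v$ with $0 < P(\hat X \leq v) < 1$; for other $v$, Eq.~\ref{eq:concordance} is an equality. There is a number $y^*$ such that the events $\tilde X \leq v$ and $Y \leq y^*$ agree almost surely. The conditional probabilities of $\tilde X \leq v$ and $X^* \leq v$ given $X = x$ are, respectively,
\begin{align}
    \tilde q(x) = \min\{1, (y^* + 1 - G(x))_+\}, \qquad q(x) = P(y_{J(x)}(U) \leq v).
\end{align}
For every $u$, the sequence $j + \1\{y_j(u) \leq v\}$ is nondecreasing in $j$. Therefore $G + q$ is nondecreasing. Where $G + q \leq y^* + 1$ we have $\tilde q \geq q$, and elsewhere $\tilde q \leq q$. So $\tilde q - q$ is nonnegative on an initial segment of the line and nonpositive on the rest. Since $\tilde X \sim X^*$, we also have $\E[\tilde q(X) - q(X)] = 0$. It follows that
\begin{align}
    \E\left[ (\tilde q(X) - q(X))\,\1\{X \leq s\} \right] \geq 0 \quad\text{for all } s .
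\end{align}
Together with Eq.~\ref{eq:sorted}, this proves Eq.~\ref{eq:concordance}. \qed

\end{document}
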